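# Nearly Optimal Streaming Bounds for Decision Tree Splits over Every Family of Splitting Rules

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine, up to polylogarithmic factors, the one-pass space complexity of computing a decision tree split for every finite family of splitting rules. Let $E(\varepsilon)$ be the size in bits of the smallest static summary that reports, within $\varepsilon$, the fraction of the data on each side of every rule. For Gini impurity and misclassification, a deterministic algorithm finds an $\varepsilon$-optimal split with $\widetilde O(E(\varepsilon))$ bits, and every randomized algorithm needs $\widetilde\Omega(E(\varepsilon))$ bits. For regression with labels in $\{0,\dots,M\}$, the answer is $\widetilde\Theta(E(\varepsilon/M^2))$. Matching bounds were previously known for thresholds on one feature (Ta and Vu, ESA 2026). As one consequence, oblique splits in fixed dimension $d$ take $\widetilde\Theta(\varepsilon^{-2d/(d+1)})$ bits.

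We also determine the largest saving that extra passes can give. For Gini impurity it is a factor of $\widetilde\Theta(1/\varepsilon)$, attained by a family that needs $\widetilde\Omega(1/\varepsilon^2)$ bits in one pass and only $\widetilde O(1/\varepsilon)$ in two. For misclassification there is no saving.

## 1 Introduction

A tree learner repeatedly selects a rule that divides its data into two parts. The simplest rules compare one feature with a threshold. Already in CART [6], a rule may also test a linear or Boolean combination of features. Choosing the family of rules is a basic design decision, and on a data stream this choice has a price in memory.

In this paper we compute that price for every family. In one pass, finding one good split is as hard as estimating the sizes of all the splits.

**Related work.** Domingos and Hulten [8] choose splits by sampling from an i.i.d. stream. Pham, Ta and Vu [17] studied streams in arbitrary order. The closest work is by Ta and Vu [19]. For thresholds on one feature, they proved one-pass bounds of $\widetilde\Theta(M^2/\varepsilon)$ for regression and $\widetilde\Theta(1/\varepsilon)$ for classification, and they asked for the deterministic complexity. Their lower bounds use two heavy *anchors* to force a contest between two adjacent thresholds. We borrow the anchors, but a general family has no order and no notion of adjacency.

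Summaries that answer all counting queries have been studied for particular families, including rectangles [20] and conjunctions [12]. Huang and Yi [10] relate the communication cost of $\varepsilon$-approximations to discrepancy. These lower bounds do not apply to an algorithm that outputs only one rule. Kane, Livni, Moran and Yehudayoff [11] study the communication needed to minimize misclassification. They give a general upper bound, and a lower bound of $\widetilde\Omega(1/\varepsilon)$ for one class. We know of no earlier lower bound for Gini impurity or squared loss that applies to general families.

**Problem formulation.** Let $X$ be a finite domain and $\mathcal H$ a family of subsets of $X$, called *rules*. A rule $h$ splits $X$ into $h$ and $\bar h=X\setminus h$. We assume that some rule is different from $\emptyset$ and $X$. We also assume that $\mathcal H$ contains $\emptyset$ and is closed under complement, which changes none of the problems below.

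The input is an insertion-only stream $(x_1,y_1),\dots,(x_m,y_m)$ with $x_i\in X$. A rule is *$\varepsilon$-optimal* if its loss exceeds the minimum over $\mathcal H$ by at most $\varepsilon$. Randomized algorithms must succeed with probability at least $2/3$. Space is the number of bits kept between consecutive items, taken to be at least one.

**Classification.** Labels are $\pm1$. A *weighted data set* is a pair of nonnegative measures $\mu^+,\mu^-$ on $X$, one for each label. A stream gives each item weight $1/m$. Put $w=\mu^++\mu^-$ and $s=\mu^+-\mu^-$. Any pair $(w,s)$ with $|s|\le w$ pointwise describes a weighted data set. With the convention $0/0=0$,

$$
L_{\rm mis}(h)=\frac1{w(X)}\sum_{T\in\{h,\bar h\}}\min\{\mu^+(T),\mu^-(T)\},\qquad
L_{\rm Gini}(h)=\frac1{w(X)}\sum_{T\in\{h,\bar h\}}\frac{2\mu^+(T)\mu^-(T)}{w(T)} .
$$

We often use the weighted squared error of predicting the mean label on each side:

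$$
\mathrm{SSE}(h)=w(X)-Q(h)=2w(X)\,L_{\rm Gini}(h),\qquad 
Q(h)=\frac{s(h)^2}{w(h)}+\frac{s(\bar h)^2}{w(\bar h)} .
$$

**Regression.** Labels lie in $\{0,\dots,M\}$, and $L_{\rm MSE}(h)$ is the mean squared error when each side predicts its mean. Replace each item $(x,y)$ by $y$ copies of $(x,+1)$ and $M-y$ copies of $(x,-1)$. Expanding the squares shows that $L_{\rm MSE}(h)-\frac{M^2}{2}L_{\rm Gini}(h)$ does not depend on $h$. Conversely, binary labels can be written as $0$ and $M$. So regression with error $\varepsilon$ is equivalent to the Gini problem with error $2\varepsilon/M^2$, and all our results for Gini impurity transfer to it.

**Motivation.** The *profile* of a distribution $p$ on $X$ is the vector $(p(h))_{h\in\mathcal H}$. Let $V\subseteq[0,1]^{\mathcal H}$ be the convex set of all profiles. Distances between profiles are in the $\ell_\infty$ norm. Define

$$
E(\varepsilon)=\log_2\big(\text{minimum size of a subset of $V$ that has a point within $\varepsilon$ of every point of $V$}\big).
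$$

We call such a subset an *$\varepsilon$-net*. The metric entropy $E(\varepsilon)$ is the cost of storing all counts approximately. It involves neither labels nor streams.

There are good reasons to expect a Gini split to cost less than this. The output is a single rule. When the labels are balanced, $Q$ is quadratic in $s$, so coarser counts may suffice. Moreover, $\widetilde O(1/\varepsilon)$ samples suffice for every family if the learner may output a convex combination of two split predictors [3]. We show that a saving is indeed possible with two passes, but never with one.

**Our results.** Table 1 lists the bounds. They hold for every $\mathcal H$ and every $\varepsilon$ below an absolute constant $\varepsilon_0$. The symbols $\widetilde O,\widetilde\Omega,\widetilde\Theta$ hide a fixed power of $\log(|\mathcal H|mM/\varepsilon)$. They do not hide $\log|X|$, which can be as large as the number of features.

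| Objective | Passes | Space | Reference |
|---|---|---|---|
| Gini, misclassification | 1 | $\widetilde\Theta(E(\varepsilon))$ | Theorems 1, 11, 13 |
| Regression | 1 | $\widetilde\Theta(E(\varepsilon/M^2))$ | Theorems 1, 11 |
| Gini | $P$ | $\widetilde\Omega(\varepsilon E(\varepsilon)/P)$, attained by one family with $P=2$ | Theorems 4, 13 |
| Misclassification | $P$ | $\widetilde\Omega(E(\varepsilon)/P)$ | Theorem 13 |

*Table 1. The one-pass upper bounds are deterministic. All lower bounds allow randomization.*

In particular, deterministic and randomized one-pass space agree up to polylogarithmic factors. This answers the question of [19] for all families. For thresholds alone, it can also be answered with deterministic quantile summaries [9].

The main technical result is the one-pass lower bound for Gini impurity (Theorem 11). Its proof links two arbitrary rules by a chain of logarithmic length, in which consecutive rules tie for the optimum on some data set.

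Our results concern space only. The algorithms depend non-uniformly on $\mathcal H$, and we do not bound the computation performed at each item. The multi-pass complexity of the Gini problem for a given family lies between our two bounds, and we do not determine it in general. Appendix A contains the proofs of three auxiliary lemmas.

## 2 Algorithms

### 2.1 A deterministic one-pass algorithm

**Theorem 1.** *For every $\mathcal H$ and $\varepsilon\in(0,1/2)$, a deterministic one-pass algorithm finds an $\varepsilon$-optimal rule for Gini impurity and for misclassification using $\widetilde O(E(\varepsilon))$ bits.*

We apply merge-and-reduce [4, 16] to nets of $V$. This requires nets finer than $\varepsilon$, so the main point is to show that $E$ cannot jump when the scale shrinks slightly.

> **Algorithm 1.** Fix a minimum $\eta_j$-net for each $\eta_j=\varepsilon/(32(j+1)^2)$, $j\ge0$. Run steps 1 and 2 separately for each label.
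>
> 1. When $x$ arrives, round the profile of the point mass at $x$ to the $\eta_0$-net. Store it at level $0$.
> 2. While some level $j$ holds two vectors, remove them, round their average to the $\eta_{j+1}$-net, and store it at level $j+1$.
> 3. At the end, give each level-$j$ vector weight $2^j/m$. Use the weighted sums to estimate all $\mu^\pm(h)$, and output a rule of least estimated loss.

**Lemma 2.** *Let $w(X)=1$. If the four numbers $\mu^\pm(h),\mu^\pm(\bar h)$ are replaced by nonnegative estimates with error at most $\eta$, then $L_{\rm Gini}(h)$ and $L_{\rm mis}(h)$ change by at most $8\eta$.*

*Proof.* On $a,b\ge0$, both $2ab/(a+b)$ and $\min\{a,b\}$ are $2$-Lipschitz in each argument. ∎

We will use the following consequence of Hoeffding's inequality and a union bound.

> *Sampling fact.* If $Z\subseteq[-b,b]^{\mathcal H}$ and $n\ge Cb^2\eta^{-2}\log|\mathcal H|$, then every point of $\operatorname{conv}Z$ is within $\eta$ of an average of $n$ elements of $Z$.

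Here and below, $C$ denotes a sufficiently large absolute constant. The next lemma is an $\ell_\infty$ relative of a geometric lemma of Milman and Szarek [14].

**Lemma 3.** *For $0<\eta\le\alpha<1/2$,*

$$
E(\eta)=O\big((\alpha/\eta)^2\log^3(|\mathcal H|/\eta)\big)\cdot E(\alpha).
$$

*Proof.* The vertices of $V$ are $0/1$ vectors, and there are at least two. A ball of radius $\alpha$ contains at most one of them. Hence $E(\alpha)\ge1$, and there is an $\alpha$-net $\mathcal N$ of size at most $2^{E(\alpha)+1}$ that contains every vertex. Let $\mathrm{rd}$ denote rounding to $\mathcal N$, and set

$$
Z=\Big\{\tfrac{u+v}2-\mathrm{rd}\big(\tfrac{u+v}2\big):u,v\in\mathcal N\Big\}\subseteq[-\alpha,\alpha]^{\mathcal H}.
$$

Take $v\in V$. By the sampling fact, $v$ is within $\eta/4$ of an average of $2^\ell$ vertices, where $\ell=O(\log(|\mathcal H|/\eta))$. Place these vertices at the leaves of a complete binary tree. Label each internal node by the rounded average of its children.

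The averages of two consecutive levels differ by an element of $\operatorname{conv}Z$. So the leaf average equals $u+\ell z$ for some $u\in\mathcal N$ and $z\in\operatorname{conv}Z$. By the sampling fact again, $z$ is within $\eta/(4\ell)$ of an average of $n=O(\ell^2(\alpha/\eta)^2\log|\mathcal H|)$ elements of $Z$.

Thus $V$ is covered by $|\mathcal N|\,|Z|^n\le|\mathcal N|^{2n+1}$ balls of radius $\eta/2$. Choosing a point of $V$ in each ball that meets $V$ gives an $\eta$-net. ∎

*Proof of Theorem 1.* Each stored vector is within $\sum_j\eta_j\le\varepsilon/16$ of the profile of the items it represents. By Lemma 2, all losses are estimated within $\varepsilon/2$, so the output is $\varepsilon$-optimal. The space is $O\big(\sum_{j\le\log_2m}E(\eta_j)\big)$, which is $\widetilde O(E(\varepsilon))$ by Lemma 3. ∎

### 2.2 A quadratic saving from a second pass

**Theorem 4.** *For every $\varepsilon\le\varepsilon_0$ there is a family with $\log|\mathcal H|=\mathrm{polylog}(1/\varepsilon)$ and $E(\varepsilon)=\widetilde\Omega(1/\varepsilon^2)$ for which a randomized two-pass algorithm finds an $\varepsilon$-optimal Gini split using $\widetilde O(1/\varepsilon)$ bits.*

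It suffices to achieve error $O(\varepsilon)$, since we can then rescale $\varepsilon$ and apply Lemma 3.

The family has two parts. Random rules make $E(\varepsilon)$ large. Auxiliary rules are cheap to evaluate, and on every data set they essentially match all but a few of the random rules. Set

$$
\ell=\ln(1/\varepsilon),\quad k=\lceil C\ell\rceil,\quad K=\lceil4k\ell\rceil,\quad K_0=100kK,\quad \eta=\sqrt\varepsilon/k,\quad S_0=\lceil CK\ell/\eta^2\rceil .
$$

Let $X=[n]$, where $n$ is even and is about $c_0/\varepsilon^2$ for a small constant $c_0$. Define $\mathcal H=\mathcal R\cup\mathcal A$ as follows.

- $\mathcal R$ consists of $n$ independent uniform subsets of $X$ and their complements.
- Let $\pi_1,\dots,\pi_T:X\to\{0,\dots,k\}$ be independent uniform maps, where $T=\widetilde O(1/\varepsilon)$ is fixed below. The preimages of single values are *cells*. Then $\mathcal A$ consists of the sets that differ in at most $K$ points from a union of cells of one map.

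Note that $\log|\mathcal H|=O(K\ell)$. The algorithm samples the items that a Misra–Gries summary [15] discards.

> **Algorithm 2.**
>
> 1. In the first pass, keep a counter for each retained pair $(x,y)$. Whenever $K_0$ distinct pairs are retained, discard one copy of each. Maintain $S_0$ independent uniform samples of the discarded items. If nothing is discarded, solve the problem exactly.
> 2. Let $\omega$ be the discarded fraction of the stream. Form a weighted data set $\tilde\mu$ from the retained items and the sample, giving the sample total weight $\omega$. Round its weights down to multiples of $\varepsilon^3$. Compute the *exceptional* rules of $\mathcal R$, defined below.
> 3. In the second pass, count both labels exactly in every exceptional rule and every cell. Use a Misra–Gries summary with $O(K/\varepsilon)$ counters to estimate every $\mu^\pm(x)$ within $\varepsilon/K$.
> 4. Output the rule of least estimated loss among $\mathcal A$ and the exceptional rules.

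Let $\phi$ be the distribution of $x$ among the discarded items, and let $\tilde\phi$ be its distribution in the sample. Each discard involves $K_0$ distinct pairs, so $\phi(x)\le2/K_0$ for all $x$. By Hoeffding's inequality, with probability at least $0.9$, every $h\in\mathcal H$ satisfies

$$
|\tilde\phi(h)-\phi(h)|\le\eta,\qquad |\tilde\mu^\pm(h)-\mu^\pm(h)|\le\eta\omega+\varepsilon. \tag{1}
$$

Singletons belong to $\mathcal A$, so (1) implies $\max_x\tilde\phi(x)\le3/K_0$. The algorithm aborts if this last inequality fails. Call a pair $(\tilde\mu,\tilde\phi)$ that satisfies it a *state*. There are at most $2^b$ possible states, where $b=O((K_0+S_0)\ell)$, and the set of possible states does not depend on the random family. We take $T=b+10$.

Fix a state. For each multiple $\lambda$ of $\varepsilon$ in $[-1,1]$, start with the vector $\tilde s-\lambda\tilde w\in\mathbb R^X$. While some coordinate exceeds $1/\sqrt k$ times the current $\ell_2$ norm in absolute value, set it to zero, stopping after at most $K$ steps. Let $J_\lambda$ be the set of zeroed coordinates and $\nu_\lambda$ the remaining vector. The initial norm is at most $2$, and each step multiplies its square by at most $1-1/k$. Therefore

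$$
\|\nu_\lambda\|_\infty\le\|\nu_\lambda\|_2/\sqrt k\qquad\text{or}\qquad\|\nu_\lambda\|_2\le2\varepsilon^2. \tag{2}
$$

Let $\sigma_h$ be $+1$ on $h$ and $-1$ on $\bar h$, and put $t=\sqrt{12\ell}$. A rule $h\in\mathcal R$ is *exceptional* if $|\langle\sigma_h,\nu_\lambda\rangle|>t\|\nu_\lambda\|_2$ for some $\lambda$. A map $\pi$ is *good* if

$$
\tilde\phi(\pi^{-1}(0))\ge\frac1{2k+2}
\qquad\text{and}\qquad
\sum_{j=1}^k\big|\nu_\lambda(\pi^{-1}(j))\big|\ge t\|\nu_\lambda\|_2-\varepsilon\ \text{ for all }\lambda .
$$

**Lemma 5.** *With positive probability, $E(\varepsilon)=\Omega(n)$, and every state has at most $2T$ exceptional rules and at least one good map.*

*Proof.* *Entropy.* Take $2^{\Omega(n)}$, but at most $2^{n/4}$, subsets of $X$ of size $n/2$ whose pairwise symmetric differences have size at least $n/4$. For two such sets $U,U'$, a random $h$ has $\big||U\cap h|-|U'\cap h|\big|=\Omega(\sqrt n)$ with probability at least $1/2$. So, except with probability $2^{-n/2}$, the uniform distributions on these sets have profiles at pairwise distance $\Omega(1/\sqrt n)$. This exceeds $2\varepsilon$ when $c_0$ is small.

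*Exceptional rules.* Fix a state. By Hoeffding's inequality, a random rule is exceptional with probability at most $(3/\varepsilon)\cdot2\varepsilon^6\le\varepsilon^4$. The probability that $T$ of the $n$ random sets are exceptional is at most $(n\varepsilon^4)^T\le2^{-T}$.

*Good maps.* By Chebyshev's inequality, a random map fails the first condition with probability at most $12(k+1)/K_0\le1/4$. The second condition is trivial in the second case of (2).

In the first case, a cell sum $Y=\nu_\lambda(\pi^{-1}(j))$ has variance $v=\Theta(\|\nu_\lambda\|_2^2/k)$. Its fourth central moment is at most $3v^2+v\|\nu_\lambda\|_\infty^2=O(v^2)$. By Hölder's inequality, $\mathbb E|Y|\ge\frac12\mathbb E|Y-\mathbb EY|=\Omega(\sqrt v)$. So the sum over $k$ cells has mean $\Omega(\sqrt k\,\|\nu_\lambda\|_2)$, which is at least $2t\|\nu_\lambda\|_2$.

Changing $\pi(x)$ changes this sum by at most $2|\nu_\lambda(x)|$. By McDiarmid's inequality, it falls below half its mean with probability $e^{-\Omega(k)}\le\varepsilon^2$. After a union bound over $\lambda$, each map is good with probability at least $1/2$. All $T$ maps fail with probability at most $2^{-T}$.

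A union bound over the $2^b$ states completes the proof. ∎

Fix a family as in Lemma 5. The next lemma quantifies the gain from refitting the leaf means after a rule changes. Misclassification has no such gain.

**Lemma 6.** *Let $w(X)=1$, and let $h$ have mean labels $a$ on $h$ and $a'$ on $\bar h$. Put $g=a-a'$ and $\lambda_0=(a+a')/2$. For every $h'$,*

$$
\mathrm{SSE}(h')\le\mathrm{SSE}(h)-g\,\langle\sigma_{h'}-\sigma_h,\ s-\lambda_0w\rangle-\tfrac12g^2\big(w(h')-w(h)\big)^2 .
$$

**Lemma 7.** *Assume (1). If $h\in\mathcal R$ is not exceptional, then some $h'\in\mathcal A$ has $\mathrm{SSE}(h')\le\mathrm{SSE}(h)+O(\varepsilon)$.*

*Proof.* If a side of $h$ has weight zero, take $h'=\emptyset$. Otherwise use the notation of Lemma 6, replacing $h$ by its complement if necessary so that $0\le g\le2$. Choose a grid value $\lambda$ within $\varepsilon$ of $\lambda_0$, and a good map $\pi$.

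Let $h_-$ agree with $h$ on $J_\lambda$. Outside $J_\lambda$, let it consist of the cells $j\ge1$ with $\nu_\lambda(\pi^{-1}(j))>0$. Put $F=\pi^{-1}(0)\setminus J_\lambda$ and $h_+=h_-\cup F$. Both rules lie in $\mathcal A$, and

$$
\Big\langle\frac{\sigma_{h_+}+\sigma_{h_-}}2-\sigma_h,\ \tilde s-\lambda\tilde w\Big\rangle
=\sum_{j=1}^k\big|\nu_\lambda(\pi^{-1}(j))\big|-\langle\sigma_h,\nu_\lambda\rangle\ge-\varepsilon .
$$

By (1), replacing $\tilde s-\lambda\tilde w$ by $s-\lambda_0w$ changes the left side by $O(\eta\omega+\varepsilon)$. Also,

$$
w(h_+)-w(h_-)\ge\omega\,\phi(F)\ge\omega\Big(\frac1{2k+2}-\eta-\frac{2K}{K_0}\Big)\ge\frac\omega{4k}.
$$

Average Lemma 6 over $h'=h_+$ and $h'=h_-$, and write $\xi=g\omega/k$. This gives

$$
\min\{\mathrm{SSE}(h_+),\mathrm{SSE}(h_-)\}-\mathrm{SSE}(h)\le O(\varepsilon+\xi\sqrt\varepsilon)-\frac{\xi^2}{128}\le O(\varepsilon).\qquad∎
$$

*Proof of Theorem 4.* Under (1), Lemma 7 shows that the rules considered in step 4 include an $O(\varepsilon)$-optimal one. The counts of each such rule are known within $\varepsilon$, so Lemma 2 shows that the output is $O(\varepsilon)$-optimal. The algorithm keeps $O(K_0+S_0+Tk+K/\varepsilon)=\widetilde O(1/\varepsilon)$ words. Lemma 5 gives the entropy bound. ∎

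## 3 Lower bounds

All our lower bounds divide the stream among several players. Each holds a random string and inserts a data set that encodes it. The algorithm is then made to detect a bias in one coordinate of the strings.

Formally, $k$ players hold $z^1,\dots,z^k\in\{\pm1\}^D$, and all $kD$ bits are independent. Under $\mathcal D_0$ they are uniform. Under $\mathcal D_{i,\beta}$, the $i$-th bit of each player has mean $\beta$ and the other bits are uniform. The following lemma is a simple case of ideas of Shamir [18] and Braverman et al. [5].

**Lemma 8.** *Consider a randomized blackboard protocol that writes $b$ bits. Let $\Pi_0$ and $\Pi_{i,\beta}$ be the laws of its transcript, including all random coins, under $\mathcal D_0$ and $\mathcal D_{i,\beta}$. There is an $i\in[D]$ such that $\mathrm{TV}(\Pi_0,\Pi_{i,\beta})\le\sqrt{b/D}$ for all $|\beta|\le1/2$.*

To encode the strings we use a theorem of Alon, Ben-David, Cesa-Bianchi and Haussler. A set $W\subseteq\mathbb R^{\mathcal H}$ *shatters* $h_1,\dots,h_D$ *with margin* $\gamma$ if there are levels $r_1,\dots,r_D$ and, for each $z\in\{\pm1\}^D$, a point $v_z\in W$ with

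$$
z_i\big(v_z(h_i)-r_i\big)\ge\gamma\qquad\text{for all }i.
$$

**Theorem 9 ([1]).** *If the points of $W\subseteq[0,1]^{\mathcal H}$ have pairwise distances greater than $1/4$, then $W$ shatters $\Omega(\log|W|/\log^2|\mathcal H|)$ coordinates with margin $1/32$.*

We also need the encoding to vary little on all the other rules. This follows from the usual passage from global to local entropy [21].

**Lemma 10.** *Let $0<\alpha<1/2$ and $e\ge1$. Suppose $W\subseteq[0,1]^{\mathcal H}$ contains at least $2^e$ points with pairwise distances greater than $\alpha$. Then there are $\alpha'\ge\alpha$ and $c\in W$ such that the points of $W$ within $2\alpha'$ of $c$ shatter*

$$
D=\Omega\Big(\frac{e}{\log(1/\alpha)\log^2|\mathcal H|}\Big)
$$

*coordinates with margin $\alpha'/8$.*

A maximal $\alpha$-separated subset of $V$ is an $\alpha$-net, so the lemma applies to $V$ with $e=E(\alpha)$.

We describe the hard inputs as weighted data sets. By the sampling fact, each player can replace its measures by multisets of points of a common small weight, so that every loss changes by at most $\varepsilon$ in total. The resulting streams have length $\mathrm{poly}(\log|\mathcal H|,1/\varepsilon)$. A rule that is $\varepsilon$-optimal for the stream is $3\varepsilon$-optimal for the weighted data.

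### 3.1 One-pass lower bound for Gini impurity and regression

**Theorem 11.** *For every $\mathcal H$ and $\varepsilon\le\varepsilon_0$, a randomized one-pass algorithm that finds an $\varepsilon$-optimal Gini split needs $\widetilde\Omega(E(\varepsilon))$ bits.*

An extra player, Bob, will append data that make two rules tie, so that the hidden bias breaks the tie. He cannot choose these two rules freely. As in Section 2.2, an attempt to make two given rules optimal may make a third rule better than both. We show that he can always tie a given rule with *some* rule that is substantially closer to a given target.

Fix distinct anchors $x_+,x_-\in X$, and let $\mathcal H_0=\{h\in\mathcal H:x_+\in h,\ x_-\notin h\}$. Completing squares gives, for any weighted data set,

$$
\mathrm{SSE}(h)=\tfrac54w(X)+s(X)-2s(h)-B(h),\qquad
B(h)=\frac{\big(s(h)-\frac12w(h)\big)^2}{w(h)}+\frac{\big(s(\bar h)+\frac12w(\bar h)\big)^2}{w(\bar h)}. \tag{3}
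$$

We call the two quantities that are squared in $B(h)$ the *residuals* of $h$.

**Lemma 12 (Ties).** *Let $p$ be a distribution on $X$, let $0<\delta\le1/40$, and let $g,f\in\mathcal H_0$ satisfy $p(g\triangle f)>0$. There are a rule $g'\in\mathcal H_0$ and a weighted data set $(w,s)$ such that:*

1. *$p(g'\triangle f)\le0.99\,p(g\triangle f)$.*
2. *Both $g$ and $g'$ minimize $\mathrm{SSE}$ over $\mathcal H_0$.*
3. *$|s|\le w-\delta p$ pointwise.*
4. *The data consist of unit masses at $x_+$ and $x_-$, with mean labels within $2\delta$ of $\frac12$ and $-\frac12$, and a remainder whose weight measure $q$ satisfies $2\delta p\le q\le4\delta p$.*
5. *The residuals of every $h\in\mathcal H_0$ are at most $4\delta$ in absolute value.*

*Proof.* Let $\Delta=g\triangle f$ and $r=p(\Delta)$. Let $A$ be whichever of $f\setminus g$ and $g\setminus f$ has larger $p$-measure. Set

$$
q=2\delta\,(p+p|_A),\qquad w=\mathbf 1_{x_+}+\mathbf 1_{x_-}+q .
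$$

The extra weight on $A$ ensures that

$$
|w(f)-w(g)|=4\delta\,p(A)-2\delta\,p(\Delta\setminus A)\ge\delta r. \tag{4}
$$

The labels depend on a parameter $\theta\in[0,1/2]$. Give the mass $q$ mean label $\theta\sigma_g$ on $\Delta$ and $\frac12\sigma_g$ outside $\Delta$. Give the unit masses at $x_+$ and $x_-$ the mean labels

$$
\tfrac12+\big(\tfrac12-\theta\big)q(\Delta\cap g)\qquad\text{and}\qquad-\tfrac12-\big(\tfrac12-\theta\big)q(\Delta\setminus g).
$$

Then both residuals of $g$ vanish, and property 4 holds. Property 3 holds because $q/2\le q-\delta p$.

For $h\in\mathcal H_0$, define

$$
a=q\big((h\triangle g)\cap\Delta\big),\quad b=q\big((h\triangle g)\setminus\Delta\big),\quad t=a+b,\quad\tau=w(h)-w(g).
$$

Then $|\tau|\le t\le4\delta$, and $\rho:=s(g)-s(h)=\theta a+b/2$ lies in $[0,2\delta]$. The residuals of $h$ are $-\rho-\tau/2$ and $\rho-\tau/2$, which gives property 5.

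By (3), $\mathrm{SSE}(h)-\mathrm{SSE}(g)=2\rho-B(h)$. The squared residuals sum to $2\rho^2+\tau^2/2$, the denominators in $B(h)$ lie in $[1,2]$, and $2\rho^2\le\rho$. Hence

$$
\rho-\frac{t^2}2\ \le\ \mathrm{SSE}(h)-\mathrm{SSE}(g)\ \le\ 2\rho-\frac{\tau^2}4. \tag{5}
$$

Let $G(\theta)$ be the minimum of $\mathrm{SSE}(h)-\mathrm{SSE}(g)$ over the rules $h\in\mathcal H_0$ with $t>0$. This is a continuous function of $\theta$.

- At $\theta=1/2$ we have $\rho=t/2$, so (5) gives $G(1/2)>0$.
- At $\theta_0=\delta r/32$, the rule $f$ has $2\rho\le8\delta r\theta_0=\delta^2r^2/4$. By (4) and (5), $G(\theta_0)\le0$.

Fix $\theta\in[\theta_0,1/2]$ with $G(\theta)=0$, and let $g'$ attain the minimum. Rules with $t=0$ have the same loss as $g$, so property 2 holds.

For $h=g'$, the left inequality in (5) reads $\theta a+b/2\le t^2/2$. It has two consequences:

$$
b\le t^2\le t/10\qquad\text{and}\qquad t\ge2\theta\ge\delta r/16 .
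$$

So the change from $g$ to $g'$ is large, and most of it lies in $\Delta$. Since $2\delta p\le q\le4\delta p$,

$$
p(g'\triangle f)\le r-\frac a{4\delta}+\frac b{2\delta}\le r-\frac{0.7\,t}{4\delta}\le\Big(1-\frac{0.7}{64}\Big)r\le0.99\,r.\qquad∎
$$

*Proof of Theorem 11.* Suppose the algorithm uses $S$ bits. Set

$$
\ell=\lceil100\ln(1/\varepsilon)\rceil,\qquad\delta=\frac1{10^4\ell},\qquad\alpha=C\ell^2\varepsilon,\qquad k=\lceil C\delta^{-2}\log|\mathcal H|\rceil .
$$

We have $\alpha\le1/4$ when $\varepsilon_0$ is small.

**The encoding.** Apply Lemma 10 to $V$, and contract the resulting points toward $c$ by the factor $\alpha/\alpha'$. We obtain points of $V$ within $2\alpha$ of $c$ that shatter rules $h_1,\dots,h_D$ with margin $\alpha/8$, at some levels $r_i$. By Lemma 3, $D=\widetilde\Omega(E(\alpha))=\widetilde\Omega(E(\varepsilon))$. We may assume $D\ge2$, since otherwise the theorem is trivial.

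Project the convex hull of these points onto the $D$ shattered coordinates. In every direction $y\in\mathbb R^D$, its support function is at least $\langle y,r\rangle+\frac\alpha8\|y\|_1$. So the projection contains the cube $r+[-\alpha/8,\alpha/8]^D$. Hence there are distributions $p_z$ on $X$, for $z\in\{\pm1\}^D$, with

$$
p_z(h_i)=r_i+\frac\alpha8z_i\ \text{ for all }i,\qquad|p_z(h)-c(h)|\le2\alpha\ \text{ for all }h\in\mathcal H .
$$

For uniform $z$, put $p=\mathbb E\,p_z$ and $u_i=\mathbb E[z_ip_z]$. The signed measure $u_i$ satisfies

$$
|u_i|\le p\ \text{pointwise},\qquad u_i(X)=0,\qquad|u_i(h)|\le2\alpha,\qquad u_i(h_j)=\frac\alpha8\mathbf 1[i=j]. \tag{6}
$$

**The players' prefix.** Player $j$ inserts $\frac\delta{2k}p_{z^j}$ with label $+1$ and $\frac\delta{2k}p_{-z^j}$ with label $-1$. It then writes the memory state on the blackboard. This protocol writes $kS$ bits. Let $i$ be the index that Lemma 8 provides for it. We show that Bob can distinguish $\mathcal D_{i,1/2}$ from $\mathcal D_{i,-1/2}$ using the transcript.

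**Bob's suffix.** Choose $j\ne i$. Neither $h_i$ nor $h_j$ is $\emptyset$ or $X$. Hence one of the choices $f=h_j$ and $f=\bar h_j$ has both $h_i\cap f\ne\emptyset$ and $h_i\cup f\ne X$. Choose anchors $x_+\in h_i\cap f$ and $x_-\notin h_i\cup f$. Then $h_i,f\in\mathcal H_0$, and $u_i(f)=0$ by (6).

Starting from $h_i$, apply Lemma 12 repeatedly with target $f$. After at most $\ell$ steps we reach a rule whose symmetric difference with $f$ has $p$-measure at most $\varepsilon\le\alpha/16$. By (6), the value of $u_i$ along this chain starts at $\alpha/8$ and ends at most at $\alpha/16$. So some step $g\to g'$ satisfies

$$
\delta u_i(g)-\delta u_i(g')\ge\gamma:=\frac{\delta\alpha}{16\ell}. \tag{7}
$$

Let $(w,s)$ be the data set of that step. Bob appends $(w-\delta p,\ s)$, which is a valid data set by property 3.

**The loss on the whole stream.** Let $(w',s')$ be the combined data, with squared error $\mathrm{SSE}'$. We always have $w'(X)=w(X)$ and $s'(X)=s(X)$. Under $\mathcal D_{i,\beta}$ we have $\mathbb E\,p_{\pm z^j}=p\pm\beta u_i$ for every player. By Hoeffding's inequality, with probability at least $0.99$, all $h\in\mathcal H$ satisfy

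$$
|w'(h)-w(h)|\le\delta^2\alpha,\qquad|s'(h)-s(h)-\delta\beta u_i(h)|\le\delta^2\alpha .
$$

Assume this event, with $\beta=\pm1/2$, and let $h\in\mathcal H_0$. Each residual of $h$ is at most $4\delta$ in absolute value and changes by at most $2\delta\alpha$. Each denominator in $B(h)$ stays at least $1$ and changes by at most $\delta^2\alpha$. So $B(h)$ changes by at most $40\delta^2\alpha$. By (3),

$$
\big|\mathrm{SSE}'(h)-\mathrm{SSE}(h)+2\beta\,\delta u_i(h)\big|\le42\,\delta^2\alpha\le\gamma/10. \tag{8}
$$

**The output reveals $\beta$.** Suppose the algorithm succeeds. Since $w(X)\le3$, its output $\hat h$ minimizes $\mathrm{SSE}'$ within $18\varepsilon\le\gamma/10$.

The combined data have mass at most $4\delta$ apart from the two unit masses. By property 4, a rule with both anchors on one side has $Q<0.01$, whereas every rule in $\mathcal H_0$ has $Q>0.4$. After complementing if necessary, we may therefore assume $\hat h\in\mathcal H_0$.

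By property 2, $\mathrm{SSE}(\hat h)\ge\mathrm{SSE}(g)=\mathrm{SSE}(g')$. Now apply (8).

- If $\beta=1/2$, comparing $\hat h$ with $g$ gives $\delta u_i(\hat h)\ge\delta u_i(g)-0.3\gamma$.
- If $\beta=-1/2$, comparing $\hat h$ with $g'$ gives $\delta u_i(\hat h)\le\delta u_i(g')+0.3\gamma$.

By (7), these two ranges are disjoint. Bob thus finds the sign of $\beta$ with probability at least $2/3-0.01$, so $\mathrm{TV}(\Pi_{i,1/2},\Pi_{i,-1/2})\ge0.3$. Lemma 8 gives $2\sqrt{kS/D}\ge0.3$. Hence $S=\Omega(D/k)=\widetilde\Omega(E(\varepsilon))$. ∎

### 3.2 Lower bounds for several passes

Bob's suffix depends on $i$, so the preceding argument stops working once the algorithm can reread the prefix. Theorem 4 shows that this is unavoidable. Without the suffix we obtain the following bounds.

**Theorem 13.** *For every $\mathcal H$ and $\varepsilon\le\varepsilon_0$, a randomized $P$-pass algorithm that finds an $\varepsilon$-optimal rule needs*

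- *$\widetilde\Omega(E(\varepsilon)/P)$ bits for misclassification;*
- *$\widetilde\Omega(E(\sqrt\varepsilon)/P)$ bits, and hence $\widetilde\Omega(\varepsilon E(\varepsilon)/P)$ bits, for Gini impurity.*

*Proof.* In both cases we choose distributions $p_z$ and use $k=\lceil C\log|\mathcal H|\rceil$ players. Player $j$ inserts $\frac1{2k}p_{z^j}$ with label $+1$ and $\frac1{2k}p_{-z^j}$ with label $-1$. Then $w(X)=1$ and $s(X)=0$. Moreover, $s(h)$ is the average over the players of the odd function

$$
F_h(z)=\tfrac12\big(p_z(h)-p_{-z}(h)\big).
$$

Its mean is $0$ under $\mathcal D_0$. Under $\mathcal D_{i,1/2}$ its mean is $\frac12\mathbb E[z_iF_h(z)]$, where $z$ is uniform.

We will show that, with probability $0.99$ under each distribution, the optimal losses under $\mathcal D_0$ and $\mathcal D_{i,1/2}$ lie in two ranges more than $10\varepsilon$ apart. One further pass computes the loss of the output and so distinguishes the distributions. An $S$-bit algorithm thus gives a protocol with $\widetilde O(PS)$ bits and $\mathrm{TV}(\Pi_0,\Pi_{i,1/2})\ge0.3$ for every $i$. By Lemma 8, $PS=\widetilde\Omega(D)$.

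*Misclassification.* Apply Lemma 10 to $V$ with $\alpha=C\varepsilon$, and let $p_z$ have the shattering point $v_z$ as its profile. Then $|F_h|\le2\alpha'$ and $z_iF_{h_i}(z)\ge\alpha'/8$. With probability $0.99$, every $s(h)$ is within $\alpha'/100$ of its mean.

Since $L_{\rm mis}(h)=\frac12-|s(h)|$, the optimum is at least $\frac12-\alpha'/100$ under $\mathcal D_0$ and at most $\frac12-\alpha'/20$ under $\mathcal D_{i,1/2}$. By Lemma 3, $D=\widetilde\Omega(E(\varepsilon))$.

*Gini impurity.* Let $W$ consist of the coordinatewise square roots of the points of $V$. On $[0,1]$ we have $|\sqrt a-\sqrt b|\ge|a-b|/2$. So Lemma 10 applies to $W$ with $\alpha=C\sqrt\varepsilon$ and $e=E(2\alpha)$. It gives distributions with

$$
\big|\sqrt{p_z(h)}-c(h)\big|\le2\alpha',\qquad z_i\big(\sqrt{p_z(h_i)}-r_i\big)\ge\alpha'/8 .
$$

Put $\kappa_h=c(h)+2\alpha'$. Then $w(h)\le\kappa_h^2$ and $|F_h|\le4\alpha'\kappa_h$. With probability $0.99$, every $s(h)$ is within $\theta\alpha'\kappa_h$ of its mean, where $\theta=10^{-7}$.

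Consider $\mathcal D_0$. If $c(h)\ge4\alpha'$, then $w(h)\ge\kappa_h^2/9$, so $s(h)^2/w(h)\le9\theta^2\alpha'^2$. Otherwise $s(h)^2/w(h)\le|s(h)|\le6\theta\alpha'^2$. The same applies to $\bar h$, so $Q(h)\le12\theta\alpha'^2$ for every $h$.

Now consider $\mathcal D_{i,1/2}$. Square roots are nonnegative, so $r_i\ge\alpha'/8$, and hence $\kappa_{h_i}\le r_i+4\alpha'\le33r_i$. Also,

$$
z_iF_{h_i}(z)\ge\tfrac12\big((r_i+\alpha'/8)^2-(r_i-\alpha'/8)^2\big)=r_i\alpha'/4 .
$$

It follows that $s(h_i)\ge r_i\alpha'/16$ and $Q(h_i)\ge(\alpha'/528)^2\ge35\theta\alpha'^2$.

Since $L_{\rm Gini}=(1-Q)/2$, the two ranges are $\Omega(\alpha'^2)$ apart. This exceeds $10\varepsilon$ for large $C$. Finally, Lemma 3 gives $D=\widetilde\Omega(E(\sqrt\varepsilon))$ and $E(\sqrt\varepsilon)=\widetilde\Omega(\varepsilon E(\varepsilon))$. ∎

On the family of Theorem 4, misclassification therefore needs $\widetilde\Omega(1/\varepsilon^2)$ bits for any polylogarithmic number of passes. Gini impurity needs that much in one pass, but $\widetilde\Theta(1/\varepsilon)$ bits in two.

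### 3.3 Oblique and composite splits

Known bounds for static summaries now give tight bounds for split selection.

**Corollary 14.** *For Gini impurity and for misclassification, the deterministic and randomized one-pass space complexities are:*

1. *$\widetilde\Theta(\varepsilon^{-2d/(d+1)})$ for halfspaces on $[N]^d$, where $d\ge2$ is fixed and $N\ge1/\varepsilon$;*
2. *$\widetilde\Theta(d/\varepsilon^2)$ for conjunctions of $r$ out of $d$ Boolean features, where $r\ge3$ is fixed and $d^{-1/3}\le\varepsilon\le\varepsilon_0$.*

*For regression, replace $\varepsilon$ by $\varepsilon/M^2$.*

*Proof.* By Theorems 1, 11 and 13, it suffices to estimate $E(\varepsilon)$.

For halfspaces, every profile is within $\varepsilon$ of the profile of a multiset of $O(\varepsilon^{-2d/(d+1)})$ points [13]. This gives the upper bound.

For the lower bound we use Alexander's theorem [2, 7]. It states that if $n$ points in $\mathbb R^d$ have a ratio $O(n^{1/d})$ between their largest and smallest distances, then every two-coloring has imbalance $\Omega(n^{1/2-1/(2d)})$ in some halfspace. Take $2^{\Omega(n)}$ subsets of size $n/2$ of an $n$-point cubic grid, with pairwise symmetric differences of size at least $n/4$. Apply the theorem to each symmetric difference, colored by membership. The uniform distributions on the subsets then have profiles at pairwise distance $\Omega(n^{-(d+1)/(2d)})$. Taking $n$ to be a small multiple of $\varepsilon^{-2d/(d+1)}$ gives $E(\varepsilon)=\Omega(n)$.

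For conjunctions, the sampling fact gives $E(\varepsilon)=\widetilde O(d/\varepsilon^2)$. The index of a net point is a sketch that estimates all $r$-itemset frequencies within $\varepsilon$. In the stated range, such a sketch needs $\widetilde\Omega(d/\varepsilon^2)$ bits [12, Theorem 16]. ∎

## A Omitted Proofs

*Proof of Lemma 6.* First keep the predictions $a$ and $a'$ while changing the rule from $h$ to $h'$. Since $(y-a)^2-(y-a')^2=-2g(y-\lambda_0)$, the squared error changes by $-g\langle\sigma_{h'}-\sigma_h,\,s-\lambda_0w\rangle$.

Now put $\tau=w(h')-w(h)$ and $\zeta=s(h')-s(h)$. Replacing the two predictions by the means of the new sides lowers the error by

$$
\frac{(\zeta-a\tau)^2}{w(h')}+\frac{(\zeta-a'\tau)^2}{w(\bar h')}\ \ge\ (\zeta-a\tau)^2+(\zeta-a'\tau)^2\ \ge\ \frac{g^2\tau^2}2 .
$$

If a denominator is zero, so is its numerator, and the inequality still holds. ∎

*Proof of Lemma 8.* Let $\Pi$ be the transcript with the coins, and let $m_{ji}=\mathbb E_0[z^j_i\mid\Pi]$, where $\mathbb E_0$ refers to $\mathcal D_0$. The inputs consistent with a value of $\Pi$ form a product set. Hence the players' strings are conditionally independent under $\mathcal D_0$, and

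$$
\frac{d\Pi_{i,\beta}}{d\Pi_0}=\mathbb E_0\Big[\prod_j(1+\beta z^j_i)\,\Big|\,\Pi\Big]=\prod_j(1+\beta m_{ji}).
$$

We have $\mathbb E_0m_{ji}=0$, and $-\ln(1+x)\le-x+x^2$ for $|x|\le1/2$. Therefore

$$
\mathrm{KL}(\Pi_0\,\|\,\Pi_{i,\beta})\le\beta^2\sum_j\mathbb E_0m_{ji}^2 .
$$

Pinsker's inequality gives $\mathbb E_0m_{ji}^2\le2I(z^j_i;\Pi)$, with information measured in nats. The input bits are independent of each other and of the coins, so $\sum_{i,j}I(z^j_i;\Pi)\le b\ln2$. Thus some $i$ has $\sum_j\mathbb E_0m_{ji}^2\le2b/D$. A second application of Pinsker's inequality finishes the proof. ∎

*Proof of Lemma 10.* Let $W_j$ be a largest subset of $W$ with pairwise distances greater than $2^j\alpha$, and let $J=\lceil\log_2(1/\alpha)\rceil$. Then $|W_0|\ge2^e$ and $|W_J|=1$. So some $j<J$ has $|W_j|/|W_{j+1}|\ge2^{e/J}$. Put $\alpha'=2^j\alpha$.

By maximality, every point of $W_j$ is within $2\alpha'$ of a point of $W_{j+1}$. Hence some $c\in W_{j+1}$ has at least $2^{e/J}$ points of $W_j$ within distance $2\alpha'$. Rescale the cube of side $4\alpha'$ centered at $c$ to $[0,1]^{\mathcal H}$. These points then have pairwise distances greater than $1/4$. Theorem 9 applies, and its margin $1/32$ becomes $\alpha'/8$ in the original scale. ∎
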